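\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mO}{\mathcal{O}}
\newcommand{\pa}{\boldsymbol{p}}
\newcommand{\patil}{\tilde{\boldsymbol{p}}}
\newcommand{\pset}{\mathcal{P}}
\newcommand{\eset}{\mathcal{E}}
\newcommand{\ob}{\mathbb{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Algo}{\textsc{Exp3-OE}}

\title{Regret Bounds for Path Planning with Side-Observations---\\
When Counting Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated resource allocation games, including Colonel Blotto and
Hide-and-Seek, lead to path planning problems with side-observations (SOPPP).
Vu, Loiseau, Silva and Tran-Thanh bounded the regret of their algorithm
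\Algo{} for SOPPP in terms of the independence number of the observation
graphs. Their analysis has four cases and rests on three imported graph
lemmas. We give a short, self-contained proof based on one observation: among
$k$ independently drawn paths, the number that contain an edge revealed by no
other is at most the independence number. Taking expectations and summing a
geometric series replaces all three lemmas. We recover every case of the
theorem for the same algorithm. For non-symmetric graphs, our bound on the key
term of the regret is less than half of the original one and does not depend on
the number of edges.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a resource allocation game, a player spreads a limited budget over several
targets: troops over battlefields in the Colonel Blotto (CB) game, or searches
over locations in the Hide-and-Seek (HS) game. Her strategies are exponentially
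many, but they can be encoded as the paths of a small directed acyclic graph.
Moreover, the outcome of one choice often tells her what other choices would
have cost. \citet{vu20} model repeated play of this kind as a \emph{path
planning problem with side-observations} (henceforth, SOPPP).

Their main result is a regret guarantee for an algorithm called \Algo{}. With
$T$ stages, $P$ paths of length at most $n$, and observation graphs of
independence number at most $\alpha$, the regret is
$\tilde{\mO}(n\sqrt{T\alpha\ln P})$. It improves by a factor of $\sqrt n$ under
an assumption named $(A0)$. The result is stated in three parts. Their
Theorem~3.1 bounds the regret by a sum of key terms $Q_t$, their Theorem~3.2
bounds $Q_t$, and their Corollary~3.3 tunes the parameters.

The difficulty lies in bounding $Q_t$. For directed graphs, the established
argument is due to \citet{alon13} and was adapted to combinatorial actions by
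\citet[Lemma~1]{kocak14}. It rounds the probabilities to a grid, controls the
rounding error, and replaces each vertex by a clique. It then applies an
inequality on in-degrees, which is itself proved by deleting vertices one at a
time with the help of Tur\'an's theorem. Variants appear in \citet{alon15} and,
for weighted independence numbers, in \citet{esposito22}. Recent analyses still
rely on this family of lemmas \citep{wen25,zhang26}. \citet{vu20} quote the
lemma of Koc\'ak et al.\ in one case, repeat the rounding and the clique
construction in a second, and use a separate lemma of \citet{mannor11} in the
two symmetric cases.

Our \textbf{first contribution} is to replace all of this by one count. We draw
$k$ paths from the learner's distribution and count, on each of them, the edges
that the others do not reveal. The definition of the independence number bounds
this count, and $Q_t$ is a weighted sum of its expectations over
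$k=1,2,\dots$. The argument needs no rounding, no auxiliary graph, no induction
and no theorem from graph theory. Our \textbf{second contribution} is the
resulting bound, $Q_t\le n\alpha\ln(1+1/\beta)$, where $\beta$ is the
exploration parameter and the factor $n$ disappears under $(A0)$. Its leading
constant is optimal, and one explicit formula tunes the algorithm in all four
cases.

The ingredients have well-known precedents. Counting sample points that are not
covered by the rest of the sample is the leave-one-out idea behind the
Good--Turing estimator \citep{good53}; see \citet{maurer22} for a version in
metric spaces. Our symmetric case is a weighted form of the random-order proof
of the Caro--Wei inequality \citep[see][]{alonspencer}. Expressing an inverse
probability through repeated draws is the idea of geometric resampling
\citep{neu13,kocak14}, which we use only in the analysis. What we have not
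found in earlier work is their combination into a bound on $Q_t$ for directed
graphs. The reduction of the regret to $Q_t$ is the standard
exponential-weights argument \citep{auer02,kocak14,vu20}, which we only
shorten.

Throughout, $[k]:=\{1,\dots,k\}$, $\mathbb{I}_A$ is the indicator of $A$, and
$0^0:=1$. A path is identified with its set of edges, and $\tilde{\mO}$ hides
logarithmic factors. The complete proof of the main result is in
Appendices~\ref{app:regret}--\ref{app:tuning} and uses no cited result.

\section{Path Planning Problems with Side-Observations (SOPPP) Formulation}
\label{sec:model}

\textbf{SOPPP model.} Let $G$ be a directed acyclic graph with a source $s$, a
destination $d$ and an edge set $\eset$ of size $E$. Let $\pset$ be the set of
paths from $s$ to $d$, each having at most $n$ edges, and let $P:=|\pset|$. We
may assume that $P\ge2$ and that every vertex and every edge lies on such a
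path.

At stage $t\in[T]$, an adversary who knows the past play secretly fixes losses
$\ell_t\in[0,1]^{\eset}$ and an \emph{observation graph} $G^O_t$. This is a
directed graph with vertex set $\eset$ and a loop at every vertex. When it has
an arc from $e'$ to $e$, we say that $e'$ \emph{reveals} $e$. For a path $\pa$,
put
\[
L_t(\pa):=\sum_{e\in\pa}\ell_t(e),\qquad
\ob_t(\pa):=\{e\in\eset:\text{some edge of }\pa\text{ reveals }e\}.
\]
The learner picks a path $\patil_t$ and pays $L_t(\patil_t)$. Afterwards, she
sees $G^O_t$ and the losses of the edges in $\ob_t(\patil_t)$.\footnote{Thus
$G^O_t$ may depend on earlier actions but not on $\patil_t$. Equation~(2) of
\citet{vu20} uses this as well, and it is necessary. On $E$ parallel edges,
letting every edge except the played one reveal everything would give
independence number $1$ with pure bandit feedback.} Her \emph{expected regret}
is
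\[
R_T:=\max_{\pa^*\in\pset}\ \Ex\sum_{t\in[T]}\big(L_t(\patil_t)-L_t(\pa^*)\big).
\]
This is the quantity bounded in the proof of \citet{vu20}. Against a
non-oblivious adversary, one may also ask for the maximum inside the
expectation; Appendix~\ref{app:hindsight} gives the same rates for that
version.

A subset of $\eset$ is \emph{independent} if none of its elements reveals
another, and $\alpha_t$ is the largest size of such a set at stage $t$. Two
special classes of observation graphs are considered:
\begin{itemize}
\item[$(i)$] \emph{symmetric} graphs, in which $e$ reveals $e'$ whenever $e'$
reveals $e$;
\item[$(ii)$] graphs satisfying \textbf{Assumption $\boldsymbol{(A0)}$}:
\emph{no edge is revealed by two distinct edges of the same path.}
\end{itemize}
Every edge reveals itself, so \emph{under $(A0)$ every path is an independent
set}. This is the only consequence of $(A0)$ that we need.

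\section{\Algo{} - A Short Analysis}
\label{sec:algo}

Algorithm~\ref{alg} restates the algorithm of \citet{vu20}. Its loss estimator
uses the implicit exploration of \citet{kocak14}. The edge weights $w_t$ define
a probability distribution $x_t$ on $\pset$, and hence the probabilities that
an edge is played and that it is revealed:
\[
x_t(\pa)\propto\prod_{e\in\pa}w_t(e),\qquad
r_t(e):=\sum_{\pa\ni e}x_t(\pa),\qquad
q_t(e):=\sum_{\pa:\,e\in\ob_t(\pa)}x_t(\pa).
\]

\begin{algorithm}[H]
\caption{\Algo{} \citep{vu20}.}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $G$, $T$ and $\eta,\beta>0$. Set $w_1\equiv1$.
\FOR{$t=1,\dots,T$}
\STATE Play $\patil_t\sim x_t$ and receive the feedback.
\STATE Set $\hat\ell_t(e):=\ell_t(e)\,\mathbb{I}_{\{e\in\ob_t(\patil_t)\}}/(q_t(e)+\beta)$
for all $e\in\eset$.
\STATE Set $w_{t+1}(e):=w_t(e)\exp(-\eta\hat\ell_t(e))$ for all $e\in\eset$.
\ENDFOR
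\end{algorithmic}
\end{algorithm}

\subsection{Running Time of the \Algo{} Algorithm}

\citet{vu20} implement the algorithm with $\mO(E^3T)$ arithmetic operations,
the expensive step being the computation of $q_t$. Passing to the complement
simplifies this step: $1-q_t(e)$ is the probability of avoiding all edges that
reveal $e$, and one pass of dynamic programming computes it. This gives
$\mO(E^2T)$ operations in total (see Appendix~\ref{app:wp}).

\subsection{Performance of the \Algo{} Algorithm}

The three statements below carry the same numbers as their counterparts in
\citet{vu20}. The key term is
\[
Q_t:=\sum_{e\in\eset}\frac{r_t(e)}{q_t(e)+\beta}.
\]

\begin{theorem}
\label{thm:regret}
For all $\eta,\beta>0$, the \Algo{} algorithm satisfies
\begin{equation}
\label{eq:main}
R_T\le\frac{\ln P}{\eta}+\Big(\beta+\frac{n\eta}{2}\Big)\sum_{t\in[T]}\Ex\,Q_t .
\end{equation}
\end{theorem}

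The proof, in Appendix~\ref{app:regret}, follows the log-probability of a fixed
path and treats the bias and the variance of the estimator in one inequality.
(The term $Q_t$ is random; its expectation is left implicit in the original
statement.) The next theorem holds for every realization.

\begin{theorem}
\label{thm:Q}
For every $\beta>0$ and $t\in[T]$, the term $Q_t$ is at most the following,
according to the type of $G^O_t$:
\begin{center}
\upshape
\begin{tabular}{lcc}
\toprule
 & \textsc{with} $(A0)$ & \textsc{without} $(A0)$\\
\midrule
\textsc{Symmetric} & $\alpha_t$ & $n\alpha_t$\\
\textsc{Arbitrary} & $\alpha_t\ln(1+1/\beta)$ & $n\alpha_t\ln(1+1/\beta)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The proof is the count described in Section~\ref{sec:intro} and is given in
Appendix~\ref{app:Q}. The first row is that of \citet{vu20}. With
$M:=\lceil2E^2/\beta\rceil$, their second row reads
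\[
1+2\alpha_t\ln\Big(1+\frac{M+E}{\alpha_t}\Big)
\qquad\text{and}\qquad
2n\Big[1+\alpha_t\ln\Big(1+\frac{nM+E}{\alpha_t}\Big)\Big].
\]
Since $\alpha_t\le E$, we have $M/\alpha_t\ge1/\beta$. Each entry of our second
row is therefore less than half of theirs, and Theorem~\ref{thm:Q} implies
their Theorem~3.2 for all values of the parameters.

The leading constant in the second row cannot be lowered. Let $G$ consist of
$P$ internally disjoint paths of length $n$, and let each edge of the $i$-th
path reveal all edges of the $j$-th path for every $j\ge i$. Then $\alpha_1=1$
and $Q_1=\frac nP\sum_{j\in[P]}(j/P+\beta)^{-1}$, which tends to
$n\ln(1+1/\beta)$ as $P\to\infty$. For $n=1$, this example satisfies $(A0)$.

\begin{corollary}
\label{cor:rates}
Suppose that $\alpha_t\le\alpha$ for all $t$. Let $m:=1$ if all observation
graphs satisfy $(A0)$, and $m:=n$ otherwise. Let $\Lambda:=1$ if they are all
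symmetric, and $\Lambda:=\ln(1+m\alpha T)$ otherwise. With
$\beta:=1/(m\alpha T)$ and $\eta:=\sqrt{2\ln P/(nm\alpha T\Lambda)}$,
\[
R_T\le\sqrt{2nm\alpha T\Lambda\ln P}+\Lambda .
\]
In particular, $(i)$ $R_T\le\tilde{\mO}(n\sqrt{T\alpha\ln P})$ in general, and
$(ii)$ $R_T\le\tilde{\mO}(\sqrt{nT\alpha\ln P})$ under $(A0)$.
\end{corollary}

The proof is a substitution (see Appendix~\ref{app:tuning}). For symmetric
graphs, the corollary also improves the explicit bounds
$\frac32n\sqrt{T\alpha\ln P}+\sqrt{nT\alpha}$ and
$2\sqrt{nT\alpha\ln P}+\sqrt{T\alpha}$ of \citet{vu20}.\footnote{The discussion
after their Corollary~3.3 also lists non-symmetric bounds with no $T$ inside
the logarithm. These are obtained by treating $M$ as independent of $T$,
whereas their tuning conditions force $\beta\le T^{-1/2}$ and so
$M\ge2E^2\sqrt T$. We do not claim those two expressions. The bounds with
$\ln M$ that their theorems do give follow from ours.}

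\section{Consequences for Colonel Blotto Games and Hide-and-Seek Games}
\label{sec:games}

We apply Corollary~\ref{cor:rates} to the SOPPP instances constructed by
\citet[Section~4]{vu20}. The instance for the CB game with $K$ troops and $n$
battlefields has paths of length $n$, $P\le(K+1)^n$ and $\alpha_t\le n(K+1)$,
and it satisfies $(A0)$. Hence
\[
R_T\le\mO\Big(\sqrt{Tn^3K\ln(1+K)\ln(1+nKT)}\Big).
\]
As always in SOPPP, this presumes that the learner sees $G^O_t$ after the
stage. In the CB game this is a real assumption, since $G^O_t$ depends on the
opponent's allocation.

Consider next the HS game with $K\ge2$ locations, $n$ moves, and losses that
stay fixed during each search. Its paths have $n+1$ edges, the last being an
auxiliary edge of loss zero, and $P\le K^n$. If we let the auxiliary edges
reveal one another, the observation graphs are symmetric with
$\alpha_t\le K+1$. Hence $R_T\le\mO(\sqrt{Tn^3K\ln K})$. In both games we
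recover the rate $\tilde{\mO}(\sqrt{Tn^3K})$.

\section{Conclusion}

The regret guarantee of \Algo{} follows from the usual exponential-weights
inequality and one count on independently drawn paths. Neither step uses the
fact that the actions are paths. The regret bounds therefore hold for any
family of $P$ sets of size at most $n$, and the graph $G$ matters only for the
running time.

\appendix
\section*{Appendix}

\section{Weight Pushing}
\label{app:wp}

We recall the technique of \citet{takimoto03}. Put $H(d):=1$ and, in reverse
topological order, $H(u):=\sum_{e=(u,v)}w_t(e)H(v)$. This takes $\mO(E)$
operations and gives $H(s)=\sum_{\pa\in\pset}\prod_{e\in\pa}w_t(e)$. To sample
a path, start at $s$ and leave each vertex $u\ne d$ along $e=(u,v)$ with
probability $w_t(e)H(v)/H(u)$. Along a path $\pa$, the product of these
probabilities telescopes to $x_t(\pa)$.

For an edge $e$, let $H_e$ be given by the same recursion after setting to zero
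the weights of all edges that reveal $e$. Then $H_e(s)$ is the total weight of
the paths $\pa$ with $e\notin\ob_t(\pa)$, so $q_t(e)=1-H_e(s)/H(s)$. One stage
thus costs $\mO(E^2)$ operations.

\section{Proof of Theorem~\ref{thm:regret}}
\label{app:regret}

\begin{proof}
Let $\hat L_t(\pa):=\sum_{e\in\pa}\hat\ell_t(e)$, so that
$x_{t+1}(\pa)\propto x_t(\pa)\exp(-\eta\hat L_t(\pa))$. For any path $\pa^*$,
\begin{align}
\hat L_t(\pa^*)+\frac1\eta\ln\frac{x_{t+1}(\pa^*)}{x_t(\pa^*)}
&=-\frac1\eta\ln\sum_{\pa}x_t(\pa)\exp(-\eta\hat L_t(\pa))\nonumber\\
&\ge\sum_{\pa}x_t(\pa)\Big(\hat L_t(\pa)-\frac\eta2\hat L_t(\pa)^2\Big)\nonumber\\
&\ge\sum_e r_t(e)\Big(\hat\ell_t(e)-\frac{n\eta}2\hat\ell_t(e)^2\Big).
\label{eq:step}
\end{align}
The first inequality uses $-\ln y\ge1-y$ and $1-\exp(-z)\ge z-z^2/2$ for
$z\ge0$. The second uses the Cauchy--Schwarz inequality
$\hat L_t(\pa)^2\le n\sum_{e\in\pa}\hat\ell_t(e)^2$.

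Let $\Ex_t$ be the expectation over $\patil_t$ given the past, $\ell_t$ and
$G^O_t$. Write $\ell=\ell_t(e)\in[0,1]$ and $q=q_t(e)$. The estimate
$\hat\ell_t(e)$ equals $\ell/(q+\beta)$ with probability $q$ and is zero
otherwise. Hence $\Ex_t\hat\ell_t(e)\le\ell$ and
\begin{equation}
\label{eq:edge}
\Ex_t\Big[\hat\ell_t(e)-\frac{n\eta}2\hat\ell_t(e)^2\Big]
=\ell-\frac{\beta\ell}{q+\beta}-\frac{n\eta}2\,\frac{q\ell^2}{(q+\beta)^2}
\ge\ell-\frac{\beta+n\eta/2}{q+\beta}.
\end{equation}
Since $\sum_e r_t(e)\ell_t(e)=\Ex_tL_t(\patil_t)$, applying $\Ex_t$ to
\eqref{eq:step} gives
\[
\Ex_tL_t(\patil_t)-L_t(\pa^*)
\le\frac1\eta\,\Ex_t\ln\frac{x_{t+1}(\pa^*)}{x_t(\pa^*)}
+\Big(\beta+\frac{n\eta}2\Big)Q_t .
\]
Take expectations and sum over $t$. The logarithms telescope to
$\ln(P\,x_{T+1}(\pa^*))\le\ln P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:Q}}
\label{app:Q}

\begin{proof}
Fix the stage and drop the index $t$. Let $m:=1$ if $(A0)$ holds and $m:=n$
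otherwise. Expanding $1/(q(e)+\beta)$ as a geometric series gives
\begin{equation}
\label{eq:series}
Q=\sum_{k\ge1}\frac{a_k}{(1+\beta)^k},
\qquad\text{where}\quad a_k:=\sum_{e\in\eset}r(e)\,(1-q(e))^{k-1}.
\end{equation}
When paths are drawn independently from $x$, the number $a_k$ is the expected
number of edges of one path that are revealed by none of $k-1$ others.

Draw $\pa_1,\dots,\pa_k$ independently from $x$, and let
$F_i:=\pa_i\setminus\bigcup_{j\ne i}\ob(\pa_j)$. Then $\Ex|F_i|=a_k$, and
\begin{equation}
\label{eq:private}
\text{for $i\ne j$, no edge of $F_j$ reveals an edge of $F_i$.}
\end{equation}
In particular, the sets $F_i$ are disjoint, because every edge reveals itself.
By \eqref{eq:private}, picking one edge from each non-empty $F_i$ gives an
independent set. So at most $\alpha$ of the $F_i$ are non-empty, and each has
at most $n$ edges. Under $(A0)$, each $F_i\subseteq\pa_i$ is itself
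independent, so by \eqref{eq:private} their whole union is independent. In both
cases,
\begin{equation}
\label{eq:count}
|F_1|+\dots+|F_k|\le m\alpha .
\end{equation}
Taking expectations gives $ka_k\le m\alpha$, and \eqref{eq:series} yields
\[
Q\le m\alpha\sum_{k\ge1}\frac1{k(1+\beta)^k}=m\alpha\ln(1+1/\beta).
\]

If the graph is symmetric, use instead
$F_i:=\pa_i\setminus\bigcup_{j<i}\ob(\pa_j)$, for which $\Ex|F_i|=a_i$.
Property \eqref{eq:private} holds for $j<i$ by definition and for $j>i$ by
symmetry, so \eqref{eq:count} still holds. Thus $a_1+\dots+a_k\le m\alpha$ for
every $k$, and \eqref{eq:series} yields $Q\le m\alpha$.
\end{proof}

\section{Parameters Tuning: Proof of Corollary~\ref{cor:rates}}
\label{app:tuning}

\begin{proof}
With $\beta=1/(m\alpha T)$, Theorem~\ref{thm:Q} gives $Q_t\le m\alpha\Lambda$
for all $t$. Theorem~\ref{thm:regret} and the choice of $\eta$ then give
\[
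R_T\le\frac{\ln P}\eta+\frac\eta2\,nm\alpha T\Lambda+\Lambda
=\sqrt{2nm\alpha T\Lambda\ln P}+\Lambda.\qedhere
\]
\end{proof}

\section{Regret against the Best Path in Hindsight}
\label{app:hindsight}

This appendix is not needed for the results above. We adapt an argument of
\citet{neu15} to show that the rates $(i)$ and $(ii)$ of
Corollary~\ref{cor:rates} also hold for
\[
\bar R_T:=\Ex\max_{\pa^*\in\pset}\sum_{t\in[T]}\big(L_t(\patil_t)-L_t(\pa^*)\big).
\]
Let $D(\pa):=\sum_t(\hat L_t(\pa)-L_t(\pa))$. Inequality \eqref{eq:step} holds
for every realization and every path. Sum it over $t$ with $\pa^*$ the best
path in hindsight, then take expectations and use \eqref{eq:edge}. This shows
that $\bar R_T$ is at most the right-hand side of \eqref{eq:main} plus
$\Ex\max_{\pa}D(\pa)$.

In the notation of \eqref{eq:edge}, we have $q>0$, and $z:=\beta\ell/q$
satisfies $\beta\ell/(q+\beta)\le z/(1+z)\le\ln(1+z)$. Therefore
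$\Ex_t\exp(\beta\hat\ell_t(e))\le1+qz\le\exp(\beta\ell)$. The quantity
$\frac\beta n(\hat L_t(\pa)-L_t(\pa))$ is the average of the terms
$\beta(\hat\ell_t(e)-\ell_t(e))$, $e\in\pa$, padded with zeros to $n$ terms. By
convexity, its exponential has conditional mean at most $1$. Iterating over $t$
gives $\Ex\exp(\beta D(\pa)/n)\le1$, and Jensen's inequality gives
\[
\Ex\max_{\pa}D(\pa)\le\frac n\beta\ln\sum_{\pa}\Ex\exp\big(\beta D(\pa)/n\big)
\le\frac{n\ln P}\beta .
\]
Take $m$ and $\alpha$ as in Corollary~\ref{cor:rates}, and choose
$\beta=n\eta=\sqrt{n\ln P/(m\alpha T)}$. Theorem~\ref{thm:Q} now gives
\[
\bar R_T\le\Big(2+\frac32\ln(1+1/\beta)\Big)\sqrt{nm\alpha T\ln P}
=\tilde{\mO}\big(\sqrt{nm\alpha T\ln P}\big).
\]

\end{document}
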